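# An ergodic theorem for generalized linear-quadratic problems: the closed range test and the integral turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a mean ergodic theorem for infinite dimensional generalized linear-quadratic problems with bounded control and observation operators. We assume that the system is exponentially detectable and that the solution of the differential Riccati equation grows at most linearly, as it does for every bounded semigroup. Stabilizability is not assumed. The time averages of the optimal pairs then converge in norm to a steady state as the horizon $T$ grows. The limit is independent of the initial state if and only if $[A\;B]$ has dense range. The convergence is uniform on bounded sets if and only if $[A\;B]$ has closed range. In that case the error is $O(T^{-1/2})$, and this exponent cannot be improved in general.

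## 1 Introduction

Turnpike theorems compare an optimal control problem on a long time interval with its steady state counterpart; see [15] for a survey. For linear-quadratic (LQ) problems in Hilbert spaces, exponential stabilizability and detectability make the two solutions exponentially close away from the ends of the interval [11, 14, 3].

Li and Guglielmi [8] proved this for generalized LQ problems, whose running cost contains arbitrary linear terms. They showed that an optimal steady state may have no adjoint steady state. They excluded this possibility by a *closed range test*: if $\dot x=Ax+Bu$ is exponentially stabilizable, then the operator $[A\;B]$ has closed range. They also considered a weaker notion, the *integral turnpike property*, which only requires the time averages of the optimal pair to converge. In their work it follows from the exponential estimate.

The closed range condition is much weaker than stabilizability. For instance, it holds for every $B$ when $A$ is invertible. We ask what turnpike behavior this condition gives by itself.

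The usual notions cannot provide the answer, since the measure and exponential turnpike properties, required uniformly on bounded sets, imply exponential stabilizability [5, Theorem 3.3]. The results we know beyond the stabilizable case keep some form of controllability or restrict the data.

- Porretta and Zuazua [11] obtained a logarithmic averaged estimate for wave equations without the geometric control condition.
- Han and Zuazua [6, Theorem 2.2] treated second order systems satisfying weak observability inequalities. For smooth data they proved mean square convergence of the control and the observation, and convergence of the averaged state.
- Zuyev and Trélat [16] proved a pointwise polynomial estimate, in a weaker norm, for oscillators with separated frequencies that are all actuated.
- In finite dimension, Sun and Yuan [12] characterized the initial states from which a non-stabilizable system has the turnpike property. Their steady state problem depends on the initial state, as ours will.

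See also [10] on the lack of observability and [13] on dissipativity methods. In the four works listed above, the optimal pair approaches the steady state pointwise or in mean square, in some norm. In our setting it may stay at a fixed distance from the steady state, and its averages converge through cancellation.

Suppose that $(A,C)$ is exponentially detectable and that the Riccati operator satisfies $\|P(T)\|=O(T)$. We show that the averages always converge. The integral turnpike property is equivalent to the density of $\operatorname{ran}[A\;B]$, and uniform convergence is equivalent to the closed range condition. The uniform rate is $T^{-1/2}$. This exponent is optimal, although the rate is $T^{-1}$ both for stabilizable systems and for bounded semigroups without control.

We also give two extensions. Under detectability, the uniform integral turnpike property is equivalent to $\operatorname{ran}[A\;B]=\mathcal H$ as long as $\|P(T)\|=o(T^2)$. For bounded semigroups, detectability can be replaced by the surjectivity of $[A^*\;C^*]$ if only the control and the observation are averaged. This covers internally controlled wave equations on bounded domains with arbitrary control and observation regions.

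The classical ergodic theorems do not apply, because the optimal trajectory changes with the horizon and is not an orbit of a fixed semigroup. We use instead an identity obtained by testing the optimality condition against the primitive of the optimal pair. It is a finite horizon relative of Kalman's return difference equality [7]. The conversion of linear terms into a terminal cost is taken from [8]. The density and Neumann series arguments follow classical ergodic theory [4, 9].

Section 2 sets up the problem and states the results, and Section 3 proves the theorems. Section 4 treats two wave equations. The appendices show that the rate and the hypotheses are sharp.

**Notations.** The spaces $\mathcal H,\mathcal U,\mathcal Y$ are complex Hilbert spaces. The operator $A$ generates a $C_0$-semigroup $\mathcal T$ on $\mathcal H$. We take $B\in L(\mathcal U,\mathcal H)$, $C\in L(\mathcal H,\mathcal Y)$, a coercive $K\in L(\mathcal U)$, $z\in\mathcal H$ and $v\in\mathcal U$. The subscript $L^2$ refers to the interval $(0,T)$ unless stated otherwise. In all estimates $T\ge1$, and $M$ is a constant independent of $T$ that may change from line to line. For $0\le a<b\le1$ we write
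$$\operatorname{av}_T^{a,b}h:=\frac1{(b-a)T}\int_{aT}^{bT}h(t)\,dt .$$

**Functional framework.** The operator $[A\;B](x,u):=Ax+Bu$ is closed on $D(A)\times\mathcal U$, and its adjoint is $w\mapsto(A^*w,B^*w)$ on $D(A^*)$. We use the closed range theorem in the following form. A closed densely defined operator $S$ has closed range if and only if $S^*$ does. It is onto if and only if $S^*$ is bounded below, and then $\operatorname{ran}S^*=(\ker S)^\perp$.

## 2 Problem setting and results

### 2.1 Mathematical setting

**The OCP.** We study the problem
$$\min_{u\in L^2}\int_0^T\ell(x,u)\,dt\quad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=x_0,\tag{2.1}$$
where
$$\ell(x,u):=\|Cx\|^2+\|Ku\|^2+2\operatorname{Re}\langle z,x\rangle+2\operatorname{Re}\langle v,u\rangle .$$
Its unique optimal pair is denoted by $(x^*,u^*)$. After an equivalent change of the inner product of $\mathcal U$, we may and do assume $K=I$.

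A *trajectory* is a pair $(x,u)$ with $u\in L^2$ and $x$ a mild solution of $\dot x=Ax+Bu$. Equivalently [1, Section 3.1], $x$ is continuous, $\int_0^tx\,ds\in D(A)$, and
$$x(t)-x(0)=[A\;B]\int_0^t(x,u)\,ds,\qquad t\in[0,T].\tag{2.2}$$
Its *output* is $f=\Gamma(x,u):=(Cx,u)$. The elements of $\ker[A\;B]$ are the *controlled equilibria*.

**Definition 1.** Following [8], problem (2.1) has the *integral turnpike property* if there is a controlled equilibrium $(x_e,u_e)$ such that
$$\operatorname{av}_T^{a,b}(x^*,u^*)\to(x_e,u_e)\quad\text{in norm as }T\to\infty\tag{2.3}$$
for all $x_0\in\mathcal H$ and $0\le a<b\le1$. We call the property *uniform* if, for each $a<b$, the convergence is uniform for $x_0$ in bounded sets.

We set
$$\mathcal R:=\overline{\operatorname{ran}}\,[A\;B],\qquad \mathcal E(x_0):=\{(x,u)\in\ker[A\;B]:x-x_0\in\mathcal R\}.$$

**Remark 2.** By (2.2), a trajectory starting at $x_0$ stays in $x_0+\mathcal R$. Thus $\mathcal R^\perp=\ker A^*\cap\ker B^*$ consists of the linear quantities conserved under every control, and $\mathcal E(x_0)$ consists of the equilibria compatible with them. If $\mathcal R=\mathcal H$, minimizing $\ell$ on $\mathcal E(x_0)$ is the usual optimal steady state problem.

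### 2.2 Riccati equations and extremals

We recall some standard facts [2, Part IV, Chapter 1]. The differential Riccati equation with $P(0)=0$ has a unique mild solution, which is non-negative and satisfies, in the strong sense,
$$P(T)=\int_0^T\mathcal T_{T-s}^*\big(C^*C-P(s)BB^*P(s)\big)\mathcal T_{T-s}\,ds .\tag{2.4}$$
The number $\langle P(T)x_0,x_0\rangle$ is the minimum of $\|f\|_{L^2}^2$ over the trajectories starting at $x_0$. We write $\rho(T):=1+\|P(T)\|$.

**Remark 3.** By the uniform boundedness principle, $\|P(T)\|=O(T)$ means that this minimal cost is $O(T)$ for each $x_0$. This holds whenever $A+BF_0$ generates a bounded semigroup for some bounded $F_0$. In particular, it holds for stabilizable systems, and for bounded semigroups with any $B$.

For $x_0,w\in\mathcal H$, the functional $\|f\|_{L^2}^2+2\operatorname{Re}\langle w,x(T)\rangle$ has a unique minimizer among the trajectories starting at $x_0$. It is characterized by $u=-B^*p$, where, in the mild sense,
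$$\dot x=Ax-BB^*p,\quad x(0)=x_0,\qquad\dot p=-A^*p-C^*Cx,\quad p(T)=w .$$
We call $(x,p)$ the *extremal with data* $(x_0,w)$. It depends linearly on the data. If $f$ is its output and $(X,U)$ is any trajectory with output $F$, then
$$\langle f,F\rangle_{L^2}=\langle p(0),X(0)\rangle-\langle w,X(T)\rangle .\tag{2.5}$$
For data $(x_0,0)$ we have $p(0)=P(T)x_0$, and we define $S_Tx_0:=x(T)$.

Let $Q$ be the Riccati solution for the *dual triple* $(A^*,C^*,B^*)$. If $(x,p)$ has data $(0,w)$, substitution shows that $(p(T-\cdot),-x(T-\cdot))$ is the extremal of the dual triple with data $(w,0)$. Its output is $(-u,Cx)(T-\cdot)$, so $\|f\|_{L^2}^2=\langle Q(T)w,w\rangle$.

Applying (2.5) in both orders to the extremals with data $(x_0,0)$ and $(0,w)$ shows that the latter has $p(0)=S_T^*w$. Hence passing to the dual triple exchanges $P$ with $Q$ and $S_T$ with $S_T^*$.

### 2.3 Results

Our model is the following classical theorem; see [4, Section V.4] and, for the second assertion, Lin [9].

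**Theorem 4.** *If $\mathcal T$ is bounded, then $\frac1T\int_0^T\mathcal T_t\,dt$ converges strongly to the projection onto $\ker A$ along $\overline{\operatorname{ran}}\,A$. It converges in operator norm if and only if $\operatorname{ran}A$ is closed.*

The next two theorems are our main results. They contain Theorem 4 as the case $B=0$, $C=I$, $z=0$, $v=0$.

**Theorem 5.** *Assume that $(A,C)$ is exponentially detectable and $\|P(T)\|=O(T)$. For every $x_0\in\mathcal H$, the cost $\ell$ has a unique minimizer $(x_e,u_e)$ on $\mathcal E(x_0)$, and (2.3) holds for all $0\le a<b\le1$. In particular, (2.1) has the integral turnpike property if and only if $\operatorname{ran}[A\;B]$ is dense.*

**Theorem 6.** *Under the assumptions of Theorem 5, the following statements are equivalent.*

*(a) $\operatorname{ran}[A\;B]$ is closed.*

*(b) For all $0\le a<b\le1$ there is $M$, independent of $T,x_0,z,v$, such that*
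$$\|\operatorname{av}_T^{a,b}(x^*,u^*)-(x_e,u_e)\|\le MT^{-1/2}\,(\|x_0\|+\|z\|+\|v\|).\tag{2.6}$$

*(c) The convergence in Theorem 5 is uniform for $x_0$ in bounded sets.*

*(d) There is a positive function $\varepsilon(T)\to0$ such that $\|\operatorname{av}_T^{0,1}x^*-x_e\|=O(\varepsilon(T))$ for each $x_0$.*

The two hypotheses of Theorem 5 can be relaxed as follows.

**Theorem 7.** *Assume that $(A,C)$ is exponentially detectable and $\|P(T)\|=o(T^2)$. Then (2.1) has the uniform integral turnpike property if and only if $\operatorname{ran}[A\;B]=\mathcal H$. In that case $(x_e,u_e)$ is the optimal steady state, and (2.6) holds with $\rho(T)^{1/2}/T$ in place of $T^{-1/2}$.*

**Theorem 8.** *Assume that $\mathcal T$ is bounded and $\operatorname{ran}[A^*\;C^*]=\mathcal H$. For every $x_0$, the cost $\ell$ has a unique minimizer $(x_e,u_e)$ on $\mathcal E(x_0)$, and*
$$\operatorname{av}_T^{a,b}(Cx^*,u^*)\to(Cx_e,u_e),\qquad0\le a<b\le1 .$$
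*If moreover $\operatorname{ran}[A\;B]$ is closed, the error is bounded by the right-hand side of (2.6). In particular, this bound holds for all $B$ and $C$ when $\mathcal T$ is bounded and $A$ is invertible.*

**Proposition 9.** *These results are sharp in the following senses.*

*(i) In (2.6), $T^{-1/2}$ cannot be replaced by $o(T^{-1/2})$, even for a unitary group with a scalar control and $C=I$.*

*(ii) In Theorem 5, $O(T)$ cannot be replaced by $O(T\phi(T))$ for any nondecreasing unbounded $\phi\ge1$.*

*(iii) In Theorem 7, $o(T^2)$ cannot be replaced by $O(T^2)$.*

*(iv) In Theorem 8, density of $\operatorname{ran}[A^*\;C^*]$ does not suffice, and the conclusion does not extend from $Cx^*$ to $x^*$.*

## 3 Methods

### 3.1 A priori estimates

We will use the following estimates, for $(\xi,\eta)\in D(A)\times\mathcal U$ and for trajectories $(x,u)$ with output $f$:
$$\|\xi\|\le M\big(\|A\xi+B\eta\|+\|\Gamma(\xi,\eta)\|\big),\tag{3.1}$$
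$$\sup_{[0,T]}\|x\|\le M\big(\|x(0)\|+\sqrt T\,\|f\|_{L^2}\big),\tag{3.2}$$
$$\sup_{[0,T]}\|x\|\le M\big(\|x(0)\|+\|f\|_{L^2}\big).\tag{3.3}$$

**Lemma 10.** *(i) Estimate (3.1) is equivalent to $\operatorname{ran}[A^*\;C^*]=\mathcal H$. Estimate (3.2) holds if $\mathcal T$ is bounded.*

*(ii) If $(A,C)$ is exponentially detectable, then (3.1)–(3.3) hold and, for fixed $a<b$,*
$$\|\operatorname{av}_T^{a,b}x\|\le M\Big(\|\operatorname{av}_T^{a,b}f\|+\frac{\|x(0)\|+\|f\|_{L^2}}T\Big).\tag{3.4}$$

*(iii) Estimate (3.2) implies $\|Q(T)\|\le MT$ and $\|S_T\|^2\le MT\rho(T)$. Estimate (3.3) implies $\|Q(T)\|\le M$ and $\|S_T\|^2\le M\rho(T)$.*

*Proof.* (i) Since $B$ is bounded, (3.1) says that $\xi\mapsto(A\xi,C\xi)$ is bounded below, so the closed range theorem applies. The second claim follows from the variation of constants formula.

(ii) Let $A+LC$ be exponentially stable. It is invertible, and $(A+LC)\xi=(A\xi+B\eta)+LC\xi-B\eta$. This gives (3.1). Writing $\dot x=(A+LC)x-LCx+Bu$ gives (3.3), which also appears in [8], and hence (3.2). For (3.4), apply (3.1) to $\operatorname{av}_T^{a,b}(x,u)$ and use (2.2) and (3.3).

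(iii) For the extremal with data $(0,w)$, (2.5) gives $\|f\|_{L^2}^2=-\langle w,x(T)\rangle$. Bounding $x(T)$ by (3.2) or (3.3) yields the estimates on $Q$. Those on $S_T$ follow by applying the same inequalities to the extremal with data $(x_0,0)$. ∎

### 3.2 The primitive of an optimal pair

This subsection uses neither stabilizability nor detectability.

**Lemma 11.** *Let $x_0=A\xi+B\eta$, and let $f$ be the output of the extremal with data $(x_0,0)$. Set $F(t):=\Gamma(\xi,\eta)+\int_0^tf\,ds$. Then*
$$\|F(T)\|^2=\|\Gamma(\xi,\eta)\|^2+2\operatorname{Re}\langle P(T)x_0,\xi\rangle .\tag{3.5}$$

*Proof.* Let $(x,u)$ be any trajectory starting at $A\xi+B\eta$, and set $(X,U):=(\xi,\eta)+\int_0^t(x,u)\,ds$. By (2.2), $\dot X=x=AX+BU$. Hence $(X,U)$ is a trajectory starting at $\xi$.

Apply this to the extremal, so that $(X,U)$ has output $F$. By (2.5), $\langle f,F\rangle_{L^2}=\langle P(T)x_0,\xi\rangle$. Since $f=\dot F$, twice the real part of the left-hand side is $\|F(T)\|^2-\|F(0)\|^2$. ∎

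Thus $\int_0^Tf\,dt=O(\rho(T)^{1/2})$, which gains a factor $\sqrt T$ over the Cauchy–Schwarz inequality. The next lemma treats intermediate times.

**Lemma 12.** *Assume $\|P(T)\|=O(T)$ and $x_0\in\mathcal R$. The output of the extremal with data $(x_0,0)$ satisfies*
$$\sup_{0\le t\le T}\Big\|\int_0^tf\,ds\Big\|=o(T).$$

*Proof.* The supremum is at most $\sqrt T\|f\|_{L^2}\le MT\|x_0\|$. By linearity and density, it suffices to treat $x_0=A\xi+B\eta$. Constants may now depend on $\xi$ and $\eta$. Let $F$ be as in Lemma 11 and set $D:=F-F(T)$.

Let $G$ be the output of a trajectory starting at $0$. By the first step of the proof of Lemma 11, so is $G_1(t):=\int_0^tG\,ds$. Since $D(T)=0$ and $G_1(0)=0$, integration by parts and (2.5) give
$$\langle D,G\rangle_{L^2}=-\langle f,G_1\rangle_{L^2}=0 .$$
Let $f_\xi$ be the output of the extremal with data $(\xi,0)$. Taking $G=F-f_\xi$ gives $\|D\|_{L^2}^2=\langle D,f_\xi-F(T)\rangle_{L^2}$. By (3.5),
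$$\|D\|_{L^2}\le\|f_\xi\|_{L^2}+\sqrt T\,\|F(T)\|\le MT .$$
Consequently
$$\|D(t)\|^2=-2\operatorname{Re}\int_t^T\langle f,D\rangle\,ds\le2\|f\|_{L^2}\|D\|_{L^2}\le MT^{3/2}.$$
Therefore $\int_0^tf\,ds=D(t)-D(0)=O(T^{3/4})$, uniformly in $t$. ∎

### 3.3 The limiting steady state

**Lemma 13.** *Assume (3.1) and (3.2). For $T\ge1$, let $(x_T,u_T)$ be a trajectory on $[0,T]$ starting at a fixed $x_0$, with $\|f_T\|_{L^2}\le r\sqrt T$. For $\theta\in C_c^\infty(0,1)$ set*
$$m_T(\theta):=\frac1T\int_0^T\theta(t/T)\,(x_T,u_T)\,dt .$$
*Then $m_T(\theta)$ is bounded in $T$. If $\int_0^1\theta=1$, every weak limit point as $T\to\infty$ belongs to $\mathcal E(x_0)$ and has norm at most $Mr\|\theta\|_{L^2(0,1)}$.*

*Proof.* We have $\|\Gamma m_T(\theta)\|\le r\|\theta\|_{L^2(0,1)}$. Integration by parts in (2.2) gives
$$[A\;B]\,m_T(\theta)=-\frac1{T^2}\int_0^T\theta'(t/T)\,x_T\,dt .\tag{3.6}$$
By (3.2), $x_T=O(T)$, so the right-hand side is bounded. By (3.1), $m_T(\theta)$ is bounded for every $\theta$. Applying this to $\theta'$ shows that (3.6) is in fact $O(1/T)$.

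The graph of $[A\;B]$ is weakly closed, so weak limit points lie in $\ker[A\;B]$. If $\int_0^1\theta=1$, their first components lie in $x_0+\mathcal R$ by Remark 2. The norm bound follows from (3.1). ∎

**Lemma 14.** *Assume (3.1) and (3.2), and that either $\|P(T)\|=O(T)$ or $\mathcal R=\mathcal H$. Then $\mathcal E(x_0)$ is nonempty and $\ell$ has a unique minimizer $(x_e,u_e)$ on it, of norm at most $M(\|x_0\|+\|z\|+\|v\|)$. The vector*
$$g:=(z+C^*Cx_e,\;v+u_e)$$
*is orthogonal to $\mathcal E(0)$. The deviation $(x^*-x_e,u^*-u_e)$ minimizes*
$$\|f\|_{L^2}^2+2\operatorname{Re}\int_0^T\langle g,(x,u)\rangle\,dt\tag{3.7}$$
*among the trajectories starting at $x_0-x_e\in\mathcal R$.*

*Proof.* The set $\mathcal E(x_0)$ contains a point $m_0$ with $\|m_0\|\le M\|x_0\|$. If $\mathcal R=\mathcal H$, take $m_0=0$. Otherwise apply Lemma 13 to the extremals with data $(x_0,0)$.

Hence $\mathcal E(x_0)=m_0+\mathcal E(0)$ is a closed affine subspace. By (3.1), the quadratic part of $\ell$ is coercive on $\ker[A\;B]$. This gives a unique minimizer, and the inequality $\ell(x_e,u_e)\le\ell(m_0)$ gives the bound. The first order condition is $g\perp\mathcal E(0)$. Expanding $\ell$ at $(x_e,u_e)$ gives (3.7). ∎

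### 3.4 Low frequencies and the closed range test

In this subsection we assume
$$\operatorname{ran}[A\;B]=\operatorname{ran}[A^*\;C^*]=\mathcal H .\tag{3.8}$$

**Lemma 15.** *The operator $\Lambda(x,p):=(Ax-BB^*p,\,-C^*Cx-A^*p)$, with domain $D(A)\times D(A^*)$, has a bounded inverse.*

*Proof.* Let $y=(x,p)$ and $\Lambda y=(\alpha,\beta)$. Then
$$\|Cx\|^2+\|B^*p\|^2=-\langle\alpha,p\rangle-\langle x,\beta\rangle\le\|\Lambda y\|\,\|y\| .$$
By (3.8), $\|x\|\le M(\|Ax\|+\|Cx\|)$ and $\|p\|\le M(\|A^*p\|+\|B^*p\|)$. Hence
$$\|y\|\le M\big(\|\Lambda y\|+\|\Lambda y\|^{1/2}\|y\|^{1/2}\big),$$
so $\Lambda$ is bounded below. Composing $\Lambda$ with the unitary map $(\alpha,\beta)\mapsto(-\beta,\alpha)$ gives
$$\begin{bmatrix}C^*C&A^*\\A&-BB^*\end{bmatrix}.$$
This operator is self-adjoint and bounded below, hence invertible. ∎

**Lemma 16.** *Let $\kappa:=1+\|P(T)\|+\|Q(T)\|$. For each $a\in[0,1]$ there is $M$ such that the output of the extremal with data $(x_0,w)$ satisfies*
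$$\Big\|\int_0^{aT}f\,dt\Big\|\le M\Big(\sqrt\kappa+\frac{\kappa+\|S_T\|}T\Big)(\|x_0\|+\|w\|).$$

*Proof.* Assumption (3.8) and the right-hand side are unchanged under duality, and time reversal maps $[0,aT]$ to $[(1-a)T,T]$. By linearity we may therefore take $w=0$ and $\|x_0\|=1$. Then $y=(x,p)$ satisfies
$$\|y(0)\|+\|y(T)\|\le N:=\kappa+\|S_T\|,\qquad\|f\|_{L^2}\le\sqrt\kappa .$$
By Lemma 15, there is $\delta>0$ such that $i[-\delta,\delta]$ lies in the resolvent set of $\Lambda$. For $T\le\pi/\delta$ the claim follows from the Cauchy–Schwarz inequality, so let $T>\pi/\delta$. Extend $f$ and $y$ by zero outside $[0,T]$, and write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$.

*Step 1: a bound at low frequencies.* Let $|\omega|\le\delta$ and $(\xi,q):=(\Lambda-i\omega)^{-1}(x_0,0)$. With $\eta:=-B^*q$ we have $x_0=(A-i\omega)\xi+B\eta$ and $\|\xi\|+\|\eta\|\le M$.

Multiplication by $e^{-i\omega t}$ maps the trajectories for $A$ onto those for $A-i\omega$, preserving initial states and output norms. The two systems therefore have the same $P(T)$, and $e^{-i\omega t}f$ is the optimal output of the second. Lemma 11 gives
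$$\|\hat f(\omega)\|\le M\sqrt\kappa,\qquad|\omega|\le\delta .\tag{3.9}$$
This settles the case $a=1$. The case $a=0$ is trivial, so assume $0<a<1$.

*Step 2: separating the endpoints.* Applying (2.2) to $e^{-i\omega t}x$, and its analogue to $e^{-i\omega t}p$, gives $(i\omega-\Lambda)\hat y(\omega)=y(0)-e^{-i\omega T}y(T)$. Thus, for $|\omega|\le\delta$,
$$\hat f(\omega)=\Phi(\omega)\big(y(0)-e^{-i\omega T}y(T)\big),\qquad\Phi(\omega):=\begin{bmatrix}C&0\\0&-B^*\end{bmatrix}(i\omega-\Lambda)^{-1}.\tag{3.10}$$
The function $\Phi$ is smooth and independent of $T$. Evaluating (3.10) at $0$ and $\pi/T$ gives
$$2\Phi(0)y(0)=\hat f(0)+\hat f(\pi/T)+\big(\Phi(0)-\Phi(\pi/T)\big)\big(y(0)+y(T)\big).$$
By (3.9),
$$\|\Phi(0)y(0)\|\le M(\sqrt\kappa+N/T).\tag{3.11}$$

*Step 3: intermediate times.* Fix $\chi\in C_c^\infty(-\delta,\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\delta/2,\delta/2]$. Let $k$ be the inverse Fourier transform of $\chi\Phi$. Then $\|k(t)\|\le M(1+t^2)^{-1}$ and $\int_{\mathbb R}k\,dt=\Phi(0)$. By (3.10),
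$$f(t)=k(t)y(0)-k(t-T)y(T)+h(t),\qquad\hat h=(1-\chi)\hat f .$$
For every bounded interval $J$, Plancherel's theorem gives
$$\Big\|\int_Jh\,dt\Big\|\le\frac1\pi\int_{|\omega|\ge\delta/2}\frac{\|\hat f(\omega)\|}{|\omega|}\,d\omega\le M\|f\|_{L^2},$$
with $M$ independent of $J$. Integrate $f$ over $(-s,aT)$ and let $s\to\infty$. This yields
$$\Big\|\int_0^{aT}f\,dt-\Phi(0)y(0)\Big\|\le M\Big(\sqrt\kappa+\frac{\|y(0)\|}{aT}+\frac{\|y(T)\|}{(1-a)T}\Big).$$
Together with (3.11), this proves the lemma. ∎

### 3.5 Proofs of Theorems 5–8

*Proof of Theorem 5 and of the convergence in Theorem 8.* In both settings we have (3.1), (3.2) and $\|P(T)\|+\|Q(T)\|=O(T)$, by Lemma 10 and Remark 3. Let $(x_e,u_e)$ and $g$ be given by Lemma 14.

Since $\operatorname{ran}[A^*\;C^*]=\mathcal H$, we can write
$$g=(A^*w+C^*\gamma_1,\;B^*w+\gamma_2),\qquad w\in D(A^*),\quad\gamma=(\gamma_1,\gamma_2)\in\mathcal Y\times\mathcal U .$$
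The condition $g\perp\mathcal E(0)$ becomes $\gamma\perp\Gamma\mathcal E(0)$. By (2.2), the functional (3.7) equals, up to a constant,
$$\|f\|_{L^2}^2+2\operatorname{Re}\langle w,x(T)\rangle+2\operatorname{Re}\int_0^T\langle\gamma,f\rangle\,dt .$$
Its minimizer is linear in $(x_0-x_e,w,\gamma)$. The output of the deviation is therefore $f=f_1+f_2+f_3$, where $f_j$ is obtained by keeping only the $j$-th of these three data.

Lemma 12 gives $\operatorname{av}_T^{a,b}f_1\to0$, because $x_0-x_e\in\mathcal R$. Lemma 12 for the dual triple gives $\operatorname{av}_T^{a,b}f_2\to0$, because $w\in\mathcal H=\operatorname{ran}[A^*\;C^*]$.

The trajectory with output $f_3$ starts at $0$. Using it as a variation in its own optimality condition gives
$$\|f_3\|_{L^2}^2=-\operatorname{Re}\int_0^T\langle\gamma,f_3\rangle\,dt .$$
Hence $\|f_3\|_{L^2}\le\|\gamma\|\sqrt T$, and Lemma 13 applies. For $\theta\in C_c^\infty(0,1)$ with integral one,
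$$\frac1T\|f_3\|_{L^2}^2\le|\langle\gamma,\Gamma m_T(\theta)\rangle|+\|\gamma\|^2\,\|1-\theta\|_{L^2(0,1)} .$$
The first term tends to zero, since $m_T(\theta)$ is bounded and its weak limit points lie in $\mathcal E(0)$. The second can be made arbitrarily small. Thus $\|f_3\|_{L^2}^2=o(T)$, and $\operatorname{av}_T^{a,b}f_3\to0$.

We have shown that $\operatorname{av}_T^{a,b}f\to0$, which is the convergence in Theorem 8. Moreover $\|f\|_{L^2}=O(\sqrt T)$, so under detectability (3.4) gives (2.3).

If $\mathcal R=\mathcal H$, the limit does not depend on $x_0$. Conversely, if one $x_e$ satisfies $x_e-x_0\in\mathcal R$ for all $x_0$, then $\mathcal R=\mathcal H$. ∎

*Proof of Theorem 6 and of the rate in Theorem 8.* Suppose that $\operatorname{ran}[A\;B]=\mathcal R$. The space $\mathcal R$ contains $\operatorname{ran}B$ and is invariant under $\mathcal T$, so the system restricts to $\mathcal R$. The restricted generator $A_{\mathcal R}$ has domain $D(A)\cap\mathcal R$. The restricted system inherits (3.1), (3.2) and the bound $\|P(T)\|=O(T)$.

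Given $(\xi,\eta)\in D(A)\times\mathcal U$, choose $m\in\mathcal E(\xi)$ by Lemma 14. Then $(\xi,\eta)-m$ lies in $D(A_{\mathcal R})\times\mathcal U$ and has the same image under $[A\;B]$. Hence $[A_{\mathcal R}\;B]$ maps onto $\mathcal R$. By Lemma 10(i), the restricted system satisfies (3.8).

The kernel of $[A_{\mathcal R}\;B]$ is $\mathcal E(0)$. So the orthogonal projection of $g$ onto $\mathcal R\times\mathcal U$ equals $[A_{\mathcal R}\;B]^*w$ for some $w$ with $\|w\|\le M\|g\|$. By (2.2) and (3.7), the deviation is the extremal of the restricted system with data $(x_0-x_e,w)$.

For that system, Lemma 10(iii) gives $\kappa+\|S_T\|\le MT$. Lemmas 14 and 16 now yield
$$T\,\|\operatorname{av}_T^{a,b}f\|+\|f\|_{L^2}\le M\sqrt T\,(\|x_0\|+\|z\|+\|v\|).$$
This is the rate in Theorem 8. With (3.4), it proves (a)⇒(b). Clearly (b) implies (c) and (d).

For the converse, let $(x,u)$ be the trajectory of the extremal with data $(x_0,0)$, and set $W_Tx_0:=\operatorname{av}_T^{0,1}x$. Averaging (2.2) gives
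$$(I-W_T)x_0=-[A\;B]\int_0^T(1-t/T)(x,u)\,dt\in\operatorname{ran}[A\;B].\tag{3.12}$$
In particular $W_T\mathcal R\subset\mathcal R$.

The state $x$ is the difference of the optimal states of (2.1) starting at $x_0$ and at $0$. For $x_0\in\mathcal R$, their averages have the same limit, since $\mathcal E(x_0)=\mathcal E(0)$. Hence (c) implies $\|W_n|_{\mathcal R}\|\to0$ as $n\to\infty$. So does (d), by the uniform boundedness principle. Thus $I-W_n$ is invertible on $\mathcal R$ for large $n$, and (3.12) gives $\mathcal R\subset\operatorname{ran}[A\;B]$. This is (a). ∎

*Proof of Theorem 7.* The uniform integral turnpike property implies $\|W_T\|\to0$ on all of $\mathcal H$. Then (3.12) gives $\operatorname{ran}[A\;B]=\mathcal H$.

Conversely, let $\operatorname{ran}[A\;B]=\mathcal H$. Then (3.8) holds and Lemma 14 applies. As above, the deviation is an extremal whose data have norm at most $M(\|x_0\|+\|z\|+\|v\|)$. By Lemma 10, $\kappa+\|S_T\|\le M\rho(T)$. Also $\rho(T)/T\le M\rho(T)^{1/2}$, since $\rho(T)=o(T^2)$. Lemma 16 and (3.4) give the rate $\rho(T)^{1/2}/T$, which tends to zero. ∎

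## 4 Applications

Both examples concern the equation $h_{tt}=\Delta h+\mathbf 1_{\mathcal O}u$ with state $x=(h,h_t)$, where $\mathcal O$ is measurable and $\mathcal U=L^2(\mathcal O)$. In each case $A$ is skew-adjoint on the energy space.

**Example 17** (Waves in the whole space). Let $\mathcal H=\dot H^1(\mathbb R^3)\times L^2(\mathbb R^3)$ and $\mathcal O\subset\{|s|<r\}$. Take the running cost $\|x-x_d\|^2+\|u-u_d\|^2$. Here $C=I$, so detectability holds. The operator $A$ is injective and therefore has dense range. By Theorem 5, the integral turnpike property holds for all initial states and targets.

The convergence is not uniform. Take $\psi\in C_c^\infty(\mathbb R^3\setminus\{0\})$ of unit $L^2$ norm, and set $w_n:=(0,n^{-3/2}\psi(\cdot/n))$. Then $\|w_n\|=1$, $A^*w_n\to0$, and $B^*w_n=0$ for large $n$. So $\operatorname{ran}[A\;B]$ is not closed, and by Theorem 6 no single rate is valid for all initial states. If $(x_d,u_d)$ lies in the closure of $\operatorname{ran}[A\;B]^*$ but not in that range, then $(x_e,u_e)=0$ and there is no adjoint steady state.

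Mean square convergence also fails. Let $x_0\neq0$ be the initial state of the outgoing wave $\varphi(|s|-t)/|s|$, with $\varphi\in C_c^\infty(r,\infty)$. All its energy lies in $\{|s|>r+t\}$, where the control has no effect at time $t$. The energy of $x_e$ in that region tends to zero. Hence $\|x^*(t)-x_e\|\ge\|x_0\|/2$ for all $t\in[t_0,T]$, with $t_0$ independent of $T$.

**Example 18** (Waves in a bounded domain). Let $\Omega\subset\mathbb R^d$ be bounded, open and connected. Let $\mathcal H=H_0^1(\Omega)\times L^2(\Omega)$ and $Cx=\mathbf 1_{\mathcal O'}h$. Then $A$ has a compact inverse. By Theorem 8, the averages of $u^*$ and $Cx^*$ converge at the rate $T^{-1/2}$, uniformly on bounded sets of the energy space. This holds for all measurable $\mathcal O,\mathcal O'\subset\Omega$ and all $z,v$.

If $\mathcal O'$ is open and nonempty, the uniform integral turnpike property holds in full. To see this, let $(x,u)$ be the deviation. For bounded data, $\|f\|_{L^2}=O(\sqrt T)$ and $\sup\|x\|=O(T)$. By (2.2),
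$$\operatorname{av}_T^{a,b}x=\frac{A^{-1}\big(x(bT)-x(aT)\big)}{(b-a)T}-A^{-1}B\operatorname{av}_T^{a,b}u .$$
Since $A^{-1}$ is compact, it suffices to prove the following. If $c\in(0,1]$, $T_n\to\infty$, the data are bounded, and $x_n(cT_n)/T_n\rightharpoonup\zeta$, then $\zeta=0$.

For $s\geq0$ in a bounded interval, $x_n(cT_n-s)=\mathcal T_{-s}x_n(cT_n)+O(\sqrt{T_n})$. Since $\|Cx_n\|_{L^2}=O(\sqrt{T_n})$, passing to the weak limit gives $C\mathcal T_{-s}\zeta=0$ for all $s\ge0$. Averaging against $e^{i\lambda s}$ shows that $C$ annihilates each spectral component $(\varphi,i\lambda\varphi)$ of $\zeta$. Here $\varphi$ solves $-\Delta\varphi=\lambda^2\varphi$, so it is analytic in $\Omega$, and it vanishes on $\mathcal O'$. Thus $\varphi=0$, and $\zeta=0$.

In contrast with [6, 11], no observability inequality or additional regularity is used, and the convergence is uniform. Our conclusion concerns averages, and does not contain the mean square statements of those papers.

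Theorem 6 applies in the same way to the oscillators of [16], where $C=I$ and $A$ is skew-adjoint and invertible. It gives (2.6) in the energy norm, without a gap condition or actuation of every mode. The uniform measure turnpike property fails for these systems [16, Proposition 2.2].

## 5 Conclusions

For exponentially detectable problems whose Riccati operator grows at most linearly, the range of $[A\;B]$ determines the averaged turnpike behavior. Density of the range characterizes the integral turnpike property. The closed range condition of [8] characterizes uniform convergence, with optimal rate $T^{-1/2}$. Our proofs require $B$ and $C$ to be bounded, and we have not treated boundary control.

## Appendix A. Optimality of the rate

We prove Proposition 9(i). Let $\mathcal H=L^2(1,2)$, $(Ax)(\omega)=i\omega x(\omega)$, and $Bu=u\mathbf 1$ for $u\in\mathbb C$. Take $C=I$, $z=0$ and $v=0$. The group is unitary, $A$ is invertible, and $(x_e,u_e)=0$. Set
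$$e(T):=\sup_{\|x_0\|\le1}\Big\|\int_0^T(x^*,u^*)\,dt\Big\| .$$
We must show that $e(T)$ is not $o(\sqrt T)$.

Write $F_{\xi,\eta}$ for the vector $F(T)$ of Lemma 11. It is linear in $(\xi,\eta)$. Applying (3.5) to $(\xi,\eta)$, $(\xi,0)$ and $(0,\eta)$ gives
$$\|F_{0,\eta}\|=|\eta|,\qquad\operatorname{Re}\langle F_{0,\eta},F_{\xi,0}\rangle=\operatorname{Re}\langle\eta P(T)\mathbf 1,\xi\rangle .$$
Hence $|\langle P(T)\mathbf 1,\xi\rangle|\le\|F_{\xi,0}\|\le\|\xi\|+e(T)\|A\xi\|$, and so
$$\|P(T)\mathbf 1\|\le1+2e(T).\tag{A.1}$$

The vectors $\varphi_n:=\mathcal T_{-2\pi n}\mathbf 1$, $n\geq0$, are orthonormal. By (2.4) and Bessel's inequality,
$$\sum_n\big(T-\langle P(T)\varphi_n,\varphi_n\rangle\big)=\sum_n\int_0^T|\langle\mathcal T_{T-s}\varphi_n,P(s)\mathbf 1\rangle|^2ds\le\int_0^T\|P(s)\mathbf 1\|^2ds,\tag{A.2}$$
and all terms of the sums are non-negative.

Let $T\ge16$ and $2\pi n\le T/2$. Start at $\varphi_n$, and use the control $u=-2$ on $[2\pi n,2\pi n+\frac12]$ and $u=0$ elsewhere. The state has norm $1$ before this interval and at most $2$ during it. Afterwards its norm is
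$$\Big\|2\int_0^{1/2}(\mathbf 1-\mathcal T_{-s}\mathbf 1)\,ds\Big\|\le2\int_0^{1/2}2s\,ds=\frac12 .$$
Therefore $\langle P(T)\varphi_n,\varphi_n\rangle\le T/2+4+T/4$. There are at least $T/(4\pi)$ such indices, so (A.2) gives
$$\int_0^T\|P(s)\mathbf 1\|^2ds\ge\frac T{4\pi}\Big(\frac T4-4\Big).$$
If $e(T)=o(\sqrt T)$, then (A.1) makes the left-hand side $o(T^2)$, a contradiction. ∎

## Appendix B. Counterexamples under weaker hypotheses

In the first two examples $B=0$, $C=I$, $z=0$ and $v=0$. Then $x^*(t)=\mathcal T_tx_0$, $P(T)=\int_0^T\mathcal T_t^*\mathcal T_t\,dt$, and $(A,C)$ is exponentially detectable.

*Proof of Proposition 9(ii).* For $n\ge1$, choose $t_n\ge1$ with $\phi(t_n)\ge n^2$, and set $\varepsilon_n:=1/(nt_n)$. On $\mathcal H=\bigoplus_n\mathbb C^2$ let
$$A=\bigoplus_n\varepsilon_n\begin{bmatrix}-1&n\\0&-1\end{bmatrix},\qquad\mathcal T_t=\bigoplus_ne^{-\varepsilon_nt}\begin{bmatrix}1&n\varepsilon_nt\\0&1\end{bmatrix}.$$
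The operator $A$ is bounded and has dense range. The entry $n\varepsilon_nte^{-\varepsilon_nt}$ is at most $1$ for $t\le t_n$, and at most $n\le\phi(t)^{1/2}$ for $t\ge t_n$. Hence $\|P(T)\|\le4T\phi(T)$.

The average of this entry over $[0,1/\varepsilon_n]$ is $n(1-2/e)$. By the uniform boundedness principle, $\operatorname{av}_T^{0,1}x^*$ is unbounded for some $x_0$. ∎

*Proof of Proposition 9(iii).* Let $\mathcal H$ be the closed subspace of $L^2(\mathbb R,(1+s^2)^{-1}ds)$ consisting of the functions whose distributional Fourier transform is supported in $[1,2]$. Let $\mathcal T_th:=h(\cdot+t)$. On $\mathcal H$, both $A=d/ds$ and its inverse are convolutions with Schwartz functions, and so are bounded. In particular $\operatorname{ran}A=\mathcal H$.

Treating $|s|\le2T$ and $|s|>2T$ separately gives
$$\int_0^T\frac{dt}{1+(s-t)^2}\le\frac{MT^2}{1+s^2}.$$
Hence $\|P(T)\|\le MT^2$.

For a nonzero Schwartz function $h\in\mathcal H$, the inequality $1+T^2\le2(1+s^2)(1+(s+T)^2)$ gives $\|\mathcal T_{-T}h\|\le M/T$. Thus $\|\mathcal T_T\|\ge cT$ for some $c>0$. Since $AW_T=(\mathcal T_T-I)/T$ and $A$ is bounded, $\|W_T\|$ does not tend to zero. So the uniform integral turnpike property fails. ∎

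*Proof of Proposition 9(iv).* Let $\mathcal H=\ell^2$, $\mathcal U=\mathcal Y=\mathbb C$, and $\lambda_n:=4^{-n^2}$ for $n\geq1$. Set
$$(Ax)_n=-\lambda_nx_n,\qquad(Bu)_n=\sqrt{\lambda_n}\,u,\qquad Cx=\sum_n(-1)^{n+1}\sqrt{\lambda_n}\,x_n .$$
Take $\ell=|Cx-1|^2+|u|^2-1$ and $x_0=0$. The semigroup is self-adjoint and strongly stable, and $A=A^*$ has dense range. The only controlled equilibrium is $(0,0)$, since $(\lambda_n^{-1/2})\notin\ell^2$.

Let $\mathcal L$ be the map $u\mapsto Cx$ on $L^2(0,T)$. Then $u^*=(I+\mathcal L^*\mathcal L)^{-1}\mathcal L^*1$, and
$$(\mathcal L1)(t)=\sum_n(-1)^{n+1}(1-e^{-\lambda_nt}),\qquad(\mathcal L^*1)(t)=(\mathcal L1)(T-t).$$
Let $\sigma_N=1$ for odd $N$ and $\sigma_N=0$ for even $N$. The alternating series bound gives
$$|(\mathcal L1)(t)-\sigma_N|\le e^{-\lambda_Nt}+\lambda_{N+1}t .$$
For $T=T_N:=(\lambda_N\lambda_{N+1})^{-1/2}$, both $\mathcal L1-\sigma_N$ and $\mathcal L^*1-\sigma_N$ are therefore $o(\sqrt T)$ in $L^2$.

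The operators $(I+\mathcal L^*\mathcal L)^{-1}$ and $(I+\mathcal L^*\mathcal L)^{-1}\mathcal L^*$ are contractions. For even $N$ this gives $\|u^*\|_{L^2}=o(\sqrt T)$. For odd $N$, the identity
$$(I+\mathcal L^*\mathcal L)\big(u^*-\tfrac12\big)=\tfrac12(\mathcal L^*1-1)+\tfrac12\mathcal L^*(1-\mathcal L1)$$
gives $\|u^*-\frac12\|_{L^2}=o(\sqrt T)$. So the averages of the optimal control have both $0$ and $\frac12$ as limit points.

For the last assertion, take $\mathcal H=\mathcal U=\mathbb C$, $A=i$, $B=1$, $C=0$, $z=1$ and $v=0$. Theorem 8 applies, with $(x_e,u_e)=(-1,i)$. For $x_0=x_e$, the deviation is the extremal with data $(0,i)$, so $x^*(t)-x_e=-ite^{i(t-T)}$. Its average over $[0,T]$ tends to $-1$. ∎
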